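# Linear Speedup of the Asynchronous Primal-Dual Method for Penalized Minimum Cost Flow with Gaussian Costs, Bounded Degrees, and Bounded Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the parallel asynchronous primal-dual method for the minimum cost flow problem in which undelivered supply is charged a fixed penalty per unit. The $n$-node network and its supplies are arbitrary, except that degrees and capacities are bounded. The arc costs are independent Gaussian variables with bounded means and fixed variance, or satisfy a similar density condition. We show that, at the least optimal prices, the sizes of the trees formed by arcs of zero reduced cost have exponential tails. It follows that the method, suitably initialized and taking units of surplus in random order, finds the exact optimum in expected time $O(n/P)$ on $P\le n/\log^{50}n$ processors. This holds under adversarial timing, in a model where reading and merging are atomic and an iteration takes time at most quadratic in the number of nodes it scans. For the same problems, the serial method takes linear expected time, and a synchronous version takes polylogarithmic time on $O(n)$ processors with high probability.

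**Keywords:** Network programming, primal-dual, asynchronous computation, probabilistic analysis

## 1. Introduction

We are given a directed graph with a set $\mathcal N$ of $n$ nodes and a set $\mathcal A$ of arcs. Parallel arcs are allowed and self-loops are not. An arc $e$ has a real cost $a_e$ and an integer capacity $c_e\ge1$, and a node $i$ has an integer supply $s_i$. A flow $f$ leaves at node $i$ the *surplus*

$$g_i=s_i+\sum_{e\text{ entering }i}f_e-\sum_{e\text{ leaving }i}f_e .$$

For a penalty $M>0$, the *penalized minimum cost flow problem* is

$$\text{minimize}\quad\sum_{e\in\mathcal A}a_ef_e+M\sum_{i\in\mathcal N}\max\{0,g_i\}\qquad\text{subject to}\quad 0\le f_e\le c_e,\ \ \forall\,e\in\mathcal A. \tag{PNF}$$

This is the usual formulation with artificial arcs, except that $M$ stays fixed as $n$ grows, so it may be optimal to leave some supply undelivered. Requiring $g=0$ gives the ordinary minimum cost flow problem, to which we return in Section 6.

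The primal-dual method [10] removes surplus by augmentations along shortest paths. Bertsekas and Castañon [3], building on Balas et al. [2], showed that many processors can search for such paths at once, using outdated flows and prices. A path may be used whenever it is still unblocked, and prices are merged by taking maxima. They proved finite termination, but gave no bound on the speedup. In their experiments the speedup was limited, and they attributed this to synchronization and to long augmenting paths near the end. The question left open is whether, and on which problems, the method can keep a large number of processors usefully occupied.

In this paper we answer this question for a class of problems in which the graph has no special structure.

**Assumption 1.** There are constants $\Delta$, $U$, and $\kappa\ge1$ such that:

(a) Every node is incident to at most $\Delta$ arcs, and $c_e\le U$ for all $e$.

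(b) The costs $a_e$ are independent, and have densities $\rho_e$ satisfying

$$\kappa^{-1}\le M\rho_e(x)\le\kappa\quad\forall\,x\in[-M,M],\qquad \Pr[a_e>M]\ge\kappa^{-1},\qquad\Pr[a_e<-M]\ge\kappa^{-1}. \tag{1}$$

Part (b) holds when arbitrary costs in $[-\mu,\mu]$ are perturbed by independent Gaussian noise of variance $\sigma^2$, as in smoothed analysis [17]. In that case $\kappa$ depends only on $\mu$, $\sigma$, and $M$. No relation among the constants is required, so the noise may be weak and the graph may be an expander.

Under Assumption 1 we prove that the number of nodes in a tree of zero reduced cost, at the least optimal prices, has an exponential tail (Proposition 1). We then consider the method of [3], started as in Section 2 and with a randomly ordered queue. In the timing model of Section 4, it terminates in expected time $O(n/P)$ on $P\le n/\log^{50}n$ processors, and a vanishing fraction of its iterations are discarded (Proposition 2). The speedup is thus linear until the running time is polylogarithmic. A synchronous version has polylogarithmic time on a PRAM with $O(n)$ processors, with high probability (Proposition 3). The hidden constants depend on $\Delta$, $U$, and $\kappa$, and are very large.

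Earlier bounds need fewer assumptions, but are weaker on our problems. The smoothed analysis of successive shortest paths in [6] gives $O(|\mathcal A|n\phi)$ augmentations for cost densities on $[0,1]$ bounded by $\phi$. For polynomially bounded integer data there are serial algorithms with almost linear time [8], and near-linear time has been announced [18]. The parallel algorithm of [5] has $\tilde O(|\mathcal A|+n^{1.5})$ work and $\tilde O(\sqrt n)$ depth. Algebraic matching algorithms [7, 14] have polylogarithmic depth for small integer data, but their work is far from linear. We know of no earlier result that gives near-linear work and polylogarithmic depth under Assumption 1.

Several ingredients of our proofs come from elsewhere. Lemma 4 is a network version of a change of variables used by Mordant [13] for the random assignment problem; conditioning on an optimal basis was used earlier in [9]. Bounding the moments of a cluster through the tree spanned by marked nodes is an idea from percolation [1]. Section 4 uses backwards analysis [16], and random orders are used to expose parallelism in [4]. The main new step is Lemma 5, which cuts a large tree into pieces and uses augmentations to reverse them, so that the cuts can be found again at little cost.

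Section 2 describes the algorithm. Section 3 bounds the size of the trees, and Section 4 bounds the running time. Section 5 shows that the optimal flow on an arc is, with high probability, determined by nearby data. Section 6 discusses exact conservation of flow and the limitations of the results.

## 2. The asynchronous primal-dual method

We scale the costs so that $M=1$. The *enlarged network* has an extra node $0$ with supply $-\sum_is_i$ and price $0$. For each $i$ it has two artificial arcs, $(0,i)$ of cost $0$ and $(i,0)$ of cost $1$, whose capacities are too large to be reached. We extend a flow $f$ by placing $\max\{0,-g_i\}$ on $(0,i)$ and $\max\{0,g_i\}$ on $(i,0)$. This turns (PNF) into an ordinary minimum cost flow problem. Unless stated otherwise, nodes and arcs are those of the original graph.

Adjacency and distance ignore arc directions. For $T\subset\mathcal N$, the set $T^+$ consists of $T$ and its neighbors.

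A *step* from $i$ to $j$ traverses either an arc $e=(i,j)$, with cost $a_e$ and residual capacity $c_e-f_e$, or an arc $e=(j,i)$, with cost $-a_e$ and residual capacity $f_e$. It is *unblocked* if its residual capacity is positive. A flow $f$ within the capacity bounds is optimal if and only if some price vector $p$ satisfies complementary slackness (CS):

$$p_j\ge p_i-(\text{cost of the step})\quad\text{for every unblocked step from }i\text{ to }j, \tag{2}$$

$$0\le p_i\le1,\qquad g_i>0\Rightarrow p_i=1,\qquad g_i<0\Rightarrow p_i=0. \tag{3}$$

Such a $p$ is called optimal. An arc $e=(i,j)$ is *tight* if $p_i-p_j=a_e$. We set $h_i=1$ if $g_i>0$, and $h_i=0$ otherwise.

With probability one, no signed sum of the costs of a nonempty set of arcs is an integer. We call such costs *generic*, and assume this property throughout.

**LEMMA 1.** *For every integer supply vector $s$ there is a unique optimal flow $f(s)$, and it is integer. There is a least optimal price vector $p(s)$, which is the least solution of (2) and $p\ge h$.*

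*The arcs that are tight for $p(s)$ form a spanning forest. Each tree has exactly one node $r$ of integer price, its root, and $p_r(s)=h_r$. Every step in the tree away from the root is unblocked.*

*Proof.* Two distinct optimal extreme flows of the enlarged network would differ by cycles of zero cost, one of which contains an original arc. Genericity excludes this.

The least solution of (2) and $p\ge h$ assigns to $j$ the maximum of $h_r-(\text{cost of the path})$ over all unblocked paths from some $r$ to $j$, including the trivial path. It lies between $h$ and any optimal price vector, so it satisfies (3).

A maximizing path is tight and starts at a node $r$ of price $h_r$. By genericity there is no tight cycle, and no tight path joins two distinct nodes of integer price. The remaining claims follow. □

We call these trees the *tight components* for $s$, and write $T_i(s)$ for the node set of the one containing $i$. By Lemma 1, an optimal price vector is the least one if and only if

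$$\text{every node is reachable from node }0\text{ by a tight unblocked path of the enlarged network.} \tag{4}$$

**Unit primal-dual iteration at node $i$**

Run Dijkstra's method from $i$ over the unblocked steps of the enlarged network, with reduced costs as lengths, until node $0$ is permanently labeled. Call the permanently labeled nodes *scanned*, and let $d_j$ be their distances. Raise the price of each scanned node $j$ by $d_0-d_j$. Send one unit along the shortest path found from $i$ to $0$.

Let $1_i$ denote the unit vector of node $i$.

**LEMMA 2.** *Let $s'=s+1_i$ and $T=T_i(s')$.*

*(a) A unit iteration at $i$ transforms $(f(s),p(s))$ into $(f(s'),p(s'))$. In particular, $p(s)\le p(s')$.*

*(b) All scanned nodes other than $0$ belong to $T$. Thus prices change only in $T$, and flows change only on arcs with both ends in $T\cup\{0\}$.*

*(c) Suppose that $p(s'')$ agrees with $p(s')$ on $T^+$, and $f(s'')$ agrees with $f(s')$ on all arcs incident to $T$, including the artificial ones. Then subtracting $1_i$ from $s''$ causes the same changes of flows and prices as subtracting it from $s'$.*

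*Proof.* (a), (b) It is standard that the iteration preserves CS and makes the shortest path tree of the scanned nodes tight. We verify that it preserves (4).

The reversed augmenting path leads from $0$ to each of its nodes. Every other scanned node is reached from there along the shortest path tree. For an unscanned node, take its old tight path from $0$, and let $y$ be the last scanned node on it. The next node is unscanned and is at distance at most $d_y$ from $i$, so $d_y=d_0$. Hence neither prices nor flows change on the part of the path from $y$ onward. This proves (4), and so (a).

Since node $0$ is scanned last, the other scanned nodes are joined to $i$ by tight original arcs. This proves (b).

(c) The prices on $T^+$ determine the tight component of $i$, together with its root. In both cases the new optimal flow is obtained by sending a unit from $0$ to the root and then down the tree to $i$, since this path is tight and unblocked.

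By (b), prices outside $T$ do not change. By Lemma 1, the new prices on $T$ are the least values that satisfy $p\ge h$ on $T$ and satisfy (2) for the steps ending in $T$. These conditions are the same in both cases. □

We may assume $|s_i|\le\Delta U$, because truncating the supplies to this range changes the objective by a constant. Let $K=2\Delta U+1$ and $N=Kn$.

**Initialization**

Set all prices to zero. Saturate the arcs of negative cost and put zero flow on the other original arcs. Put $K-g_i\ge1$ units on $(0,i)$ and none on $(i,0)$. In the enlarged network each node $i\ne0$ now has $K$ units of surplus, called its *jobs*. Place the $N$ jobs in a queue in uniformly random order, independently of the costs.

**Operation of a processor**

Take the next job from the queue. Compute a unit iteration at its node, based on the master flow-price pair as it stands when the iteration starts. If the path is still unblocked when the iteration ends, augment the master flow along it by one unit, and replace each master price by the larger of itself and the computed price. The job is then *completed*. Otherwise discard the iteration and repeat it for the same job.

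We use the following result of Bertsekas and Castañon [3, Proposition 2]: *if the initial pair satisfies CS, then so does every master pair, however outdated the pairs on which the iterations are based.* Their algorithm augments by the largest possible amount. Ours is the special case in which each job is a separate node with unit supply, joined to its node $i$ by an arc of cost $0$ and capacity $1$.

For a set $Y$ of jobs, define $s^Y$ by $s^Y_i=s_i-K+(\text{number of jobs of }Y\text{ at }i)$. We write $f(Y)$, $p(Y)$, and $T_i(Y)$ for the objects corresponding to $s^Y$.

**LEMMA 3.** *When $Y$ is the set of completed jobs, the master pair is $(f(Y),p(Y))$. In particular, the final flow solves (PNF).*

*Proof.* The claim holds initially, and we use induction. After a completion, CS shows that the master flow is $f(Y)$ and that the master price vector is at least $p(Y)$. By Lemma 2(a), each of the two vectors whose maximum was taken equals $p(Y')$ for some $Y'\subset Y$, and so is at most $p(Y)$. □

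## 3. The size of the tight components

In this section $s$ is any fixed integer supply vector. A *configuration* $(f,F)$ consists of an integer flow $f$ within the capacity bounds and a spanning forest $F$ with one root in each tree, such that:

1. Every arc outside $F$ has flow $0$ or $c_e$.
2. Every node other than a root has zero surplus.
3. Every step in $F$ away from a root is unblocked.

By Lemma 1, a generic cost vector determines a configuration. We first compute its distribution.

Given $(f,F)$, assign to each root $r$ the price $h_r$, and let the other prices range over $(0,1)$. For $e=(i,j)$ define

$$w_e(p)=\begin{cases}\rho_e(p_i-p_j)&\text{if }e\in F,\\ \Pr[a_e>p_i-p_j]&\text{if }e\notin F,\ f_e=0,\\ \Pr[a_e<p_i-p_j]&\text{if }e\notin F,\ f_e=c_e,\end{cases}\qquad W(f,F)=\int\prod_{e\in\mathcal A}w_e(p)\,dp.$$

By (1), we always have

$$\kappa^{-1}\le w_e(p)\le\kappa. \tag{5}$$

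**LEMMA 4.** *The probability that the costs determine the configuration $(f,F)$ is $W(f,F)$.*

*Proof.* Define $p$ from the root prices by making the arcs of $F$ tight. We claim that the costs determine $(f,F)$ exactly when the nonroot prices lie in $(0,1)$ and each arc outside $F$ satisfies the strict inequality appearing in $w_e$.

Necessity follows from Lemma 1. Conversely, these conditions give CS and (4), and the tight arcs are exactly those of $F$.

The map from the costs on $F$ to the nonroot prices is affine. When parents are listed before children, it is triangular with diagonal entries $\pm1$. Changing variables and integrating out the costs outside $F$ gives $W(f,F)$. □

Fix a node $v$ and an integer $k\ge1$. A *marked configuration* $(f,F,I)$ is a configuration together with a set $I$ of $k$ nodes in the tree containing $v$. Put

$$q=4(U+1)k,\qquad\Lambda=4(U+2)^\Delta.$$

**LEMMA 5.** *There is a map $(f,F,I)\mapsto(f',F')$ from marked configurations to configurations such that:*

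*(a) $W(f,F)\le\kappa^{2\Delta q}\,W(f',F')$.*

*(b) Each configuration has at most $\Lambda^q$ preimages.*

*Proof.* We construct the map, verify that its values are configurations, and then prove (a) and (b).

Let $T$ be the tree containing $v$, and let $r$ be its root. Let $S$ be the smallest subtree containing $I\cup\{v,r\}$. Let $X_0$ consist of $I\cup\{v,r\}$ and the nodes of degree at least three in $S$. Since $S$ has at most $k+2$ leaves, $|X_0|\le2k+2$.

The nodes of $X_0$ divide $S$ into at most $2k+1$ paths, called *segments*, which we direct away from $v$. The path from $v$ to $r$ is a union of segments. Hence each segment points either entirely away from $r$ or entirely toward $r$.

Consider a segment whose successive steps have residual capacities $u_1,u_2,\ldots$. Along its $m$th step send

$$\delta_m=\min\{u_1,\ldots,u_m\}$$

units. Call the arc of this step a *cut arc* if $m=1$ or $\delta_m<\delta_{m-1}$, and say that it *starts* at its end nearer to $v$. A segment has at most $U+1$ cut arcs. Doing this for all segments gives the flow $f'$.

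Let $X$ consist of $X_0$ and the nodes where cut arcs start. These nodes divide $S$ into *pieces*. Each piece begins with a cut arc and contains no other, and each node of $X\setminus\{v\}$ is the last node of exactly one piece. Therefore

$$|X|\le1+(2k+1)(U+1)\le q.$$

Obtain $F'$ from $F$ by deleting the cut arcs. Each resulting component of $T$ contains exactly one node of $X$, which we make its root. The other trees keep their roots.

We check that $(f',F')$ is a configuration. On a cut arc we have $\delta_m=u_m$, so its new flow is at a bound. At a node of $S$ outside $X$, equal amounts enter and leave, so surpluses change only in $X$. Forest arcs outside $S$ keep both their flow and their direction away from the root.

On a remaining arc of $S$, the step away from the new root is the step toward $v$. If $\delta_m\ge1$, this step is unblocked for $f'$. If $\delta_m=0$, some step of the segment was blocked, so the segment points toward $r$. The step toward $v$ then points away from $r$. It was therefore unblocked for $f$, and its flow has not changed.

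(a) Fix the prices of the nonroot nodes of $F'$. An arc with no end in $X$ contributes the same factor to the two integrands. Indeed, its flow has changed only if it belongs to both forests, and then its factor does not depend on the flow.

There are at most $\Delta q$ other arcs, and by (5) each of their factors changes by a ratio of at most $\kappa^2$. The additional integration in $W(f,F)$, over the prices in $X\setminus\{r\}$, is over a set of volume one. This proves (a).

(b) Give each $x\in X$ a label recording whether $x\in I$ and whether $x=r$. For each arc incident to $x$, the label also records either that it is not a cut arc starting at $x$, or the amount in $\{0,\ldots,U\}$ sent along it. There are at most $\Lambda$ possible labels.

Suppose that we know $(f',F')$, a node $x\in X$, and its label. For each cut arc starting at $x$, cross the arc and then follow $F'$ to the root of the tree entered. This traces the corresponding piece and finds its last node. The amount sent is constant along the piece, so it is known as well.

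Starting at $v$ and proceeding in breadth-first order, we thus recover $X$, $I$, $r$, the cut arcs, and $f'-f$ from the list of labels alone. These determine $(f,F,I)$. The procedure knows when to stop, so the list can be padded to length $q$. This proves (b). □

We can now bound the size of a tight component.

**PROPOSITION 1.** *Let Assumption 1 hold, and set*

$$\beta=\bigl(4(U+2)^\Delta\kappa^{2\Delta}\bigr)^{4(U+1)},\qquad\gamma=\ln\Bigl(1+\frac1{2\beta}\Bigr).$$

*For every fixed integer supply vector $s$ and every node $v$,*

$$E\bigl[e^{\gamma|T_v(s)|}\bigr]\le2.$$

*Proof.* By Lemmas 4 and 5, for $k\ge1$,

$$E\binom{|T_v(s)|}{k}=\sum_{(f,F,I)}W(f,F)\le(\Lambda\kappa^{2\Delta})^q\sum_{(f',F')}W(f',F')=\beta^k.$$

The binomial theorem gives $E[(1+1/(2\beta))^{|T_v(s)|}]\le\sum_{k\ge0}2^{-k}=2$. □

## 4. Running time of the algorithm

Number the jobs by their position in the queue. Let $Y_t$ be the set of the first $t$ jobs, let $i_t$ be the node of job $t$, and put

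$$R_t=T_{i_t}(Y_t).$$

With one processor, job $t$ scans only node $0$ and nodes of $R_t$, so it takes $O(|R_t|^2)$ arithmetic operations. The queue is independent of the costs, and Proposition 1 gives

$$E\sum_{t=1}^N|R_t|^2=O(n). \tag{6}$$

Thus the serial method takes linear expected time.

With several processors, the set of completed jobs depends on the costs, and Proposition 1 does not apply to it directly. We will show that jobs which are close in the queue interact only in small groups, in whatever order they are completed. We assume that $n$ is sufficiently large, and set

$$\ell=\lceil10\log_2n\rceil,\quad V=\lceil\gamma^{-1}(\ell+12)\ln(N+1)\rceil,\quad B=\ell(\Delta+1)V^2,\quad L=\lceil n/\log^{37}n\rceil.$$

Thus $V=O(\log^2n)$ and $B=O(\log^5n)$. We have not tried to optimize the exponents.

Let $\mathcal E_t$ be the event that, for every $C\subset Y_t$ with $|C|\le\ell$, all tight components for $Y_t\setminus C$ have at most $V$ nodes. Proposition 1, applied conditionally on the queue, gives

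$$\Pr[\text{some }\mathcal E_t\text{ fails}]\le2n(N+1)^{\ell+1}e^{-\gamma V}\le2n^{-10}. \tag{7}$$

A *window* $(t,t']$ consists of the jobs $t+1,\ldots,t'$, where $t'-t\le3L$. Its *states* are the sets $Y$ with $Y_t\subset Y\subset Y_{t'}$. For a job $u$ of the window, let $H_u$ be the union of the tight components for $Y_{t'}$ that meet $R_u^+$.

Two jobs $u,u'$ of the window *interact* if $H_u\cap H_{u'}\ne\emptyset$. This is equivalent to $R_u^+\cap H_{u'}\neq\emptyset$. The connected components of this relation are called *clusters*. A set $C$ of jobs of the window is *closed* if, along with any $u$, it contains every $u'>u$ that interacts with $u$.

**LEMMA 6.** *Let $C$ be closed, let $u\notin C$ be a job of the window, and let $x\in R_u^+$. If $p_x(Y_{t'}\setminus C)\ne p_x(Y_u)$, then $x\in R_{u'}$ for some job $u'>u$ of the window with $u'\notin C$.*

*Proof.* Starting from $Y_{t'}$, remove all jobs of the window in decreasing order. By Lemma 2(b), the changes caused by a job $w$ are confined to $R_w$.

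Now remove only the jobs of $C$, again in decreasing order. Each $w\in C$ causes the same changes as before. This follows by induction from Lemma 2(c), because every omitted job $w'>w$ has $R_{w'}\cap R_w^+=\emptyset$.

Consequently, if the two prices of $x$ differ, then $x\in R_{u'}$ for a job $u'$ that belongs to exactly one of $C$ and $\{u+1,\ldots,t'\}$. This job interacts with $u$. The case $u'\in C$, $u'<u$ is impossible, since $C$ is closed and $u\notin C$. □

We next show that a large cluster has a short description. A *trace* starts with a set $Z$ consisting of one node, and with $C=\emptyset$. It then makes moves of two kinds:

- *Expand at $x$.* Choose $x\in Z$, and add $T_x(Y_{t'})^+$ and $T_x(Y_{t'}\setminus C)^+$ to $Z$.
- *Collect a job.* Choose a job of $Y_{t'}\setminus C$ whose node is in $Z$, and add it to $C$.

The set of possible traces depends on the costs and on the set $Y_{t'}$. It does not depend on the order of the jobs in that set.

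**LEMMA 7.** *If some cluster has at least $\ell$ jobs, then some trace with at most $8\ell$ moves collects exactly $\ell$ jobs, all belonging to the window.*

*Proof.* Increase $t$ as far as possible while a cluster with at least $\ell$ jobs remains. This does not change the sets $H_u$. All clusters of the window $(t+1,t']$ now have fewer than $\ell$ jobs.

Observe that if $x\in Z\cap H_u$, then expanding at $x$ makes $Z$ meet $R_u$. We build the trace by a recursive procedure Visit$(u)$, called when $C$ is closed, $u\notin C$, and $Z$ meets $R_u$.

*Step 1.* Expand at a node $y\in Z\cap R_u$.

*Step 2.* If there are a job $u'>u$ of the window with $u'\notin C$ and a node $x\in Z\cap R_u^+\cap H_{u'}$, then expand at $x$, call Visit$(u')$, and return to Step 1.

*Step 3.* Otherwise collect $u$.

We verify that Step 3 is legal and keeps $C$ closed. When it is reached, Lemma 6 shows that $p(Y_{t'}\setminus C)$ and $p(Y_u)$ agree on $Z\cap R_u^+$. Also, $Z$ contains $T_y(Y_{t'}\setminus C)^+$. Following the tree of $R_u$ outward from $y$, we find successively that each of its arcs has both ends in $Z$ and is tight for $Y_{t'}\setminus C$.

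Hence $R_u\subset T_y(Y_{t'}\setminus C)$, and $R_u^+\subset Z$. So $u$ can be collected. Moreover, the failure of the test in Step 2 means that every $u'>u$ interacting with $u$ is already in $C$.

Start with a job $u$ of the large cluster, set $Z=\{i_u\}$, and call Visit$(u)$. As long as the cluster is not exhausted, one of its jobs $w\notin C$ interacts with a collected job, so $H_w$ meets $Z$. Expand at a common node and call Visit$(w)$. Stop the whole process as soon as $|C|=\ell$.

At that moment the unfinished calls form an increasing sequence of jobs, each interacting with the next. All but possibly the first lie in one cluster of $(t+1,t']$, so there are at most $\ell$ of them. Thus at most $2\ell$ calls have been made.

Each call accounts for at most four moves: the expansion preceding it, its first Step 1, its Step 3, and the repetition of Step 1 by its caller. □

Call a window *early* if $t'\le n/\log^{12}n$, and *late* otherwise. The *zones* of a late window are the unions of the sets $H_u$ over its clusters. The zones of an early window are the connected components of the spanning subgraph formed by the arcs incident to nodes that hold a job of $Y_{t'}$. A job is *crowded* if its zone contains another job of the window.

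**LEMMA 8.** *For every window, the following hold.*

*(a) The zones are disjoint and contain all jobs of the window. In any state of the window, a tight component that meets a zone is contained in it.*

*(b) With probability $1-O(n^{-9})$, every zone has at most $B$ nodes and fewer than $\ell$ jobs of the window.*

*(c) If the window is late, the expected number of crowded jobs is $O(L/\log^{19}n)$.*

*Proof.* The first sentence of (a) is clear from the definitions.

Suppose that the window is early. A node holding no job of $Y_{t'}$ has supply at most $-\Delta U-1$ in every state, so its price is zero. No tight arc joins two such nodes, which proves (a).

If a zone contains $\ell$ or more jobs of $Y_{t'}$, then traversing a spanning tree lists exactly $\ell$ of them, with repetitions, in a sequence of length $2\ell$ whose consecutive terms are at distance at most two. The probability of this is at most

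$$N\bigl(K(\Delta+1)^2\bigr)^{2\ell}(t'/N)^\ell\le N2^{-\ell}.$$

Otherwise every zone has at most $(\Delta+1)\ell\le B$ nodes. This proves (b).

Suppose now that the window is late, and consider an arc that is tight in some state. If one of its ends lies in some $R_u$, both lie in $H_u$. If not, Lemma 2 shows that the prices of its ends are the same in all states, so the arc is tight for $Y_{t'}$. In neither case can the arc leave a zone. This proves (a).

For (b), condition on the costs and on the set $Y_{t'}$, and suppose that $\mathcal E_{t'}$ holds. A trace as in Lemma 7 has $|Z|\le1+16\ell(\Delta+1)V$ throughout. Hence there are at most $nQ^{8\ell}$ traces of at most $8\ell$ moves that collect $\ell$ jobs, where $Q=O(\log^3n)$.

The jobs of the window form a uniformly random subset of $Y_{t'}$. This subset contains $\ell$ specified jobs with probability at most $(3L/t')^\ell$, and $3L/t'=O(\log^{-25}n)$. By Lemma 7, the probability of a cluster with $\ell$ or more jobs is at most

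$$n\,(3LQ^8/t')^\ell\le n2^{-\ell}\le n^{-9}.$$

Outside the event in (7), each $H_u$ has at most $(\Delta+1)V^2$ nodes. This proves (b).

For (c), fix positions $u<u'$ in the window, and condition on the costs and on the jobs in all positions after $u$. This determines $Y_u$, $Y_{u'}$, $Y_{t'}$, and $H_{u'}$, while job $u$ is uniform in $Y_u$. The two jobs interact only if $i_u$ lies in a tight component for $Y_u$ that meets $H_{u'}^+$.

If $\mathcal E_u$, $\mathcal E_{u'}$, and $\mathcal E_{t'}$ hold, at most $K(\Delta+1)^2V^3$ jobs have this property. Since $u\ge n/(2\log^{12}n)$, the probability of interaction is $O(\log^{18}n/n)$, including the contribution of (7). Summing over at most $9L^2$ pairs proves (c). □

**Timing model**

There are $P$ processors, all starting at time zero, and none is idle while it holds a job or the queue is nonempty. An iteration that scans $m$ original nodes lasts between $1$ and $Dm^2$ time units, where $D\ge1$ is a constant. Within these limits, the durations and the order of simultaneous events are chosen by an adversary who knows the costs and the queue.

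As in [3], an iteration sees a consistent master pair, and its final test and merge are atomic. We make no separate charge for copying the whole pair or waiting for a global lock.

**PROPOSITION 2.** *Let Assumption 1 hold, and let $1\le P\le n/\log^{50}n$. In the above timing model, the algorithm of Section 2 solves (PNF) in expected time $O(n/P)$. The expected number of discarded iterations is $O(n/\log^{11}n)$. The constants depend only on $\Delta$, $U$, $\kappa$, and $D$.*

*Proof.* Assign to the jobs $u$ with $jL<u\le(j+1)L$ the window $((j-1)L,(j+2)L]$, truncated to $(0,N]$. With probability $1-O(n^{-8})$, the conclusion of Lemma 8(b) holds for all these windows. Assume for now that it does. Let

$$J=\ell DB^2=O(\log^{11}n).$$

In any time interval of length $J$, at most $P(J+1)\le L$ jobs are taken from the queue.

We show by induction on $u$ that job $u$ is completed within $J$ time units of being taken, in at most $\ell$ iterations. Suppose that it is taken at time $\tau$. The jobs up to $u-L$ were taken before $\tau-J$, so they have been completed. No job beyond $u+L$ is taken by time $\tau+J$. Thus during $[\tau,\tau+J]$, both the set $Y$ of completed jobs and $Y\cup\{u\}$ are states of the window of $u$.

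By Lemmas 2, 3, and 8(a), an iteration of $u$ starting in this period scans only node $0$ and nodes of its zone. It therefore lasts at most $DB^2$.

The iteration is discarded only if the completion of another job changes a flow on its path. By the same lemmas, that job belongs to the window and lies in the same zone. There are fewer than $\ell$ such jobs, and each spoils at most one iteration of $u$. This completes the induction.

If $u$ is not crowded in its window, its first iteration succeeds. Furthermore, the other jobs of the window do not affect the prices in its zone. Hence $T_{i_u}(Y\cup\{u\})=R_u$, and the job takes time at most $D|R_u|^2$.

Let $N'$ be the number of jobs that are crowded in their own window. At most $n/\log^{12}n$ jobs have early windows, so Lemma 8(c) gives $E[N']=O(n/\log^{12}n)$. All processors are busy until the last job is taken. The termination time is therefore at most

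$$\frac1P\Bigl(D\sum_{u=1}^N|R_u|^2+JN'\Bigr)+J.$$

By (6), this has expectation $O(n/P)$. At most $\ell N'$ iterations are discarded.

It remains to consider the exceptional event. An iteration succeeds if no job is completed while it runs, so some job is completed in every period of length $2Dn^2$. Thus the time is always $O(n^3)$, and the number of iterations is always $O(n^4)$. An event of probability $O(n^{-8})$ does not affect the bounds. □

A single processor needs at least $N$ time units, so Proposition 2 gives a speedup proportional to $P$.

The assumption of atomic operations can be removed by synchronizing. Consider a PRAM with unit-cost additions and comparisons of costs, in which the processor of least index wins a concurrent write.

**PROPOSITION 3.** *Under Assumption 1, a synchronous version of the algorithm solves (PNF) on such a PRAM with $O(n)$ processors. Given the random queue, it takes time $O(\log^{48}n)$ with probability $1-O(n^{-8})$.*

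*Proof.* Process consecutive windows of $L$ jobs, one window at a time. In each round, all unfinished jobs of the window compute their iterations from the same master pair, and write their indices to the original nodes they scanned. The jobs that win all these writes are merged.

The winners have disjoint scanned sets apart from node $0$. Their paths are therefore arc-disjoint, and the merges are legal and can be done simultaneously. By Lemma 8(a), the least unfinished job of every zone wins.

By Lemma 8(b), with the stated probability each of the $O(\log^{37}n)$ windows needs at most $\ell$ rounds, each of length $O(B^2)$. □

## 5. Locality of the optimal flow

Proposition 1 also shows that distant parts of the network rarely affect each other. Related results are known for flows with smooth strongly convex costs under spectral conditions [15], and for random matchings on lattices [11] and on locally tree-like or degree-three graphs [12].

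**PROPOSITION 4.** *Let Assumption 1 hold, and let $G_r$ be the subgraph induced by the nodes within distance $r\ge1$ of $v$. There is a constant $\alpha>0$ such that, with probability $1-O(e^{-\alpha r})$ over the costs in $G_r$, the optimal flows of (PNF) on the arcs incident to $v$ are the same for all costs and integer supplies outside $G_r$.*

*Proof.* Let $\partial$ be the set of nodes at distance exactly $r$. It suffices to consider integer optimal flows. Such a flow restricts to an optimal flow of $G_r$ with modified supplies on $\partial$, which we may truncate to $[-\Delta U,\Delta U]$. We work in $G_r$, and let $s^-$ and $s^+$ be the least and greatest of these supply vectors.

Raise $s^-$ to $s^+$ by adding at most $K(\Delta+1)^r$ units in random order. Let $z$ be within distance $r/2$ of $v$. The $t$th unit changes $p_z$ only if it lies in the resulting component $T_z$, and then $|T_z|\ge r/2$. Given the set of the first $t$ units, the last one is uniform among them. By Proposition 1, the probability of a change is at most

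$$\frac Kt\,E\bigl[|T_z|\,\mathbf 1\{|T_z|\ge r/2\}\bigr]=O(e^{-\gamma r/4}/t).$$

Summing over $t$ gives $\Pr[p_z(s^-)\ne p_z(s^+)]=O(re^{-\gamma r/4})$.

Choose $\eta\in(0,1/2]$ with $(\Delta+1)^\eta\le e^{\gamma/8}$. Except with probability $O(re^{-\gamma r/8})+2e^{-\gamma\eta r}$, the two price vectors agree within distance $\eta r$ of $v$, and $|T_v(s^+)|\le\eta r$.

By monotonicity of prices, $T_v(s)=T_v(s^+)$ then holds for all integer $s$ between $s^-$ and $s^+$. This set does not meet $\partial$. By Lemma 2(b), adding a unit on $\partial$ never changes a flow on an arc incident to $v$. □

## 6. Exact conservation of flow and limitations

Condition (2) is the CS condition of the ordinary minimum cost flow problem. The solution of (PNF) is therefore a valid intermediate pair for the primal-dual method applied to that problem. It also leaves little surplus. We return here to the unscaled costs.

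**PROPOSITION 5.** *Let Assumption 1(a) hold, and let the costs be independent Gaussian variables with means in $[-\mu,\mu]$ and variance $\sigma^2$. Suppose that the ordinary problem is feasible. For every $\eta>0$ there is a penalty $M$, independent of $n$, such that the pair computed in Propositions 2 and 3 has expected total positive surplus at most $\eta n$.*

*Proof.* Comparing the optimal flow of (PNF) with any flow for which $g=0$ gives

$$M\sum_i\max\{0,g_i\}\le U\sum_e|a_e|.$$

The right side has expectation at most $U\Delta n(\mu+\sigma)/2$. Take $M=U\Delta(\mu+\sigma)/(2\eta)$. □

Thus, for the ordinary problem, linear speedup is available until at most $\eta n$ augmentations remain on average, for any fixed $\eta$. We prove nothing about the speedup of those last augmentations, which belong to the phase found to be nearly sequential in [3].

Our results are asymptotic, and we report no experiments. For fixed $\Delta$ and $U$ the constant $\beta$ is polynomial in $\kappa$, but for Gaussian costs $\kappa$ grows exponentially with $(M+\mu)^2/\sigma^2$. Finally, Assumption 1(b) requires costs of both signs, so it excludes instances with nonnegative random costs. Apart from independence and the existence of densities, it enters the analysis only through (5), in the proof of Lemma 5(a).
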